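# Launching by the Double Diagonal Estimator: An Optimal Booking Guarantee for Two-Sided Marketplace Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators for marketplace experiments are usually ranked by their bias in a single experiment. A platform, however, uses its estimator repeatedly, and it stops changing its technology only when no available change tests positive. We ask how many bookings it has at that point. We work in the mean field market model, with arbitrary heterogeneity, arbitrary market balance and any convex menu of technologies. A platform that follows the Double Diagonal (DD) estimator of Chawla and Syrgkanis can stop only where it has at least a fraction $(1+\sqrt\sigma)/2$ of the optimal booking rate. Here $\sigma$ is a lower bound on the probability that a customer takes the outside option. This fraction is optimal in two senses: (i) no rule based on the first-order response of cohort-level booking rates guarantees more, in any cohort design; and (ii) guaranteeing more is NP-hard even when the market is fully known. Up to scale, DD is the only linear combination of the four cell booking rates that is optimal for every $\sigma$. At $\sigma=0.9$ it guarantees 97% of the optimum, the naive two-sided estimator with even splits guarantees less than 60%, and following an exactly unbiased estimator in small steps guarantees no positive fraction.

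## 1 Introduction

Marketplaces improve through long sequences of experiments. A ranking weight is adjusted, the adjustment is tested, and it is launched if the estimated effect on bookings is positive. Because participants compete with each other, these estimates are biased. When a change favors some matches at the expense of others, the estimate can even have the wrong sign.

Johari et al. [2022] introduced a mean field model of this problem and studied two-sided randomization, which produces four cell booking rates. Chawla and Syrgkanis [2026] asked which linear combination of the four rates has the least bias. They proposed the Double Diagonal (DD) estimator. For a balanced market with one type on each side and a small treatment effect, they proved that DD is less biased than the naive two-sided estimator (TSRN) when the outside option is weak, and more biased when it is strong. We ask about the consequence of adopting such an estimator. *If a platform launches whatever DD approves, how good is the marketplace at which it stops, and would another estimator do better?*

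**Our Contributions.**

1. **A sharp guarantee.** Wherever DD stops, bookings are at least $(1+\sqrt\sigma)/2$ times the global optimum of the menu. We assume neither concavity nor that treatments move all propensities in the same direction.
2. **Optimality among launch rules.** Nonlinear rules and additional cohorts cannot improve this fraction. Among linear estimators, only positive multiples of DD attain it for all $\sigma$. We also find the exact guarantees of the standard alternatives.
3. **A benefit of bias.** Following the true treatment effect in small steps can leave the platform with an arbitrarily small fraction of the optimum.
4. **A computational barrier at the same constant.** Unless P = NP, no efficient algorithm improves on DD's guarantee, even if it is given every parameter of the market.

**Organization.** Section 2 discusses earlier work. Sections 3–5 define the market, the experiments and the launch rules. Section 6 states the results, Section 7 evaluates them numerically, and Section 8 concludes. Appendix A contains the proofs.

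## 2 Related Work

Chawla and Syrgkanis [2026] introduce DD and show that it equals the normalized difference in availability between control and treated listings. We use their estimator and the model of Johari et al. [2022]. Two-sided designs were developed independently by Bajari et al. [2023]. Li et al. [2022] and Johari and Murthy [2026] compare one-sided designs by bias and variance, and Bright et al. [2025] reduce bias using shadow prices. These papers evaluate the error of an estimate, whereas we evaluate the technology that the estimates select.

Johari, Li, Murthy and Weintraub [2024] is the closest work on decisions. For homogeneous listings and sign-consistent treatments, they show that a naive test controls false positives despite interference. Their numerical examples show that it can perform very badly without sign consistency. Johari, Page and Weintraub [2023] study first-order estimators, as we do, and show that price experiments can get the sign of a profit change wrong. Wager and Xu [2021] remove the bias from experimental gradients and optimize a concave objective. Our objective is not concave, and our treatments have arbitrary signs. To our knowledge, no earlier result in this model bounds the gap between the stopping point of a biased estimator and the global optimum.

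Several of our methods come from other areas. Bounding an equilibrium through its first-order condition is standard in the study of the price of anarchy [Correa et al. 2008], and the extension to no-regret learning follows Roughgarden [2015]. Hassani et al. [2017] prove a factor of $1/2$ for stationary points of monotone functions with diminishing returns, although bookings here are not monotone. Filmus and Ward [2014] show that local search can benefit from following a modified objective. DD turns out to discount listings by their occupancy, which resembles inventory balancing [Golrezaei et al. 2014]. Our worst-case market exhibits a form of Braess's [1968] paradox, and Roughgarden [2006] turned that paradox into tight hardness results for routing.

## 3 The Mean Field Market Model

### 3.1 Model Primitives

Customers of type $i\in[n]$ arrive at rate $\lambda_i>0$ and have outside option $\epsilon_i>0$. Listings of type $j\in[m]$ have mass $\rho_j>0$ and, once booked, return at rate $\tau_j>0$. Given propensities $P_{ij}\ge0$ and available masses $s_j$, a type $i$ customer books type $j$ with probability
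$$\frac{P_{ij}s_j}{\epsilon_i+\sum_kP_{ik}s_k}.$$
In steady state, type $j$ is booked at rate $\tau_j(\rho_j-s_j)$.

### 3.2 Steady-State Equilibrium

Define the *capacity* $r_j=\tau_j\rho_j$, the idle capacity $y_j=\tau_js_j$, and the *technology* $K_{ij}=P_{ij}/(\epsilon_i\tau_j)$. Let $x_i$ be the rate at which type $i$ customers leave without booking. The pair $(i,j)$ then books at rate $q_{ij}=x_iK_{ij}y_j$, and the steady state solves
$$x_i\bigl(1+(Ky)_i\bigr)=\lambda_i,\qquad y_j\bigl(1+(K^\top x)_j\bigr)=r_j. \tag{1}$$
Every positive $\lambda,r$ and nonnegative $K$ arise from some market. These are also the matching equations of Dagsvik [2000] and Menzel [2015].

In the variables $(\log x,\log y)$, system (1) is the first-order condition for minimizing
$$\sum_i(x_i-\lambda_i\log x_i)+\sum_j(y_j-r_j\log y_j)+x^\top Ky.$$
This function is coercive with a positive definite Hessian. Hence the steady state exists, is unique, and is smooth in $K$ (compare Johari et al. [2022, Theorem 1]).

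Write $u_i=1-x_i/\lambda_i$ for the booking probability of type $i$ and $v_j=1-y_j/r_j$ for the occupancy of type $j$. The *outside share* is
$$\sigma(K)=\min_i\,(1-u_i).$$

### 3.3 Platform Objective

The booking rate is
$$Q(K)=\sum_{ij}q_{ij}=\sum_i\lambda_iu_i=\sum_jr_jv_j.$$
The global treatment effect of replacing $K$ by $\tilde K$ is $Q(\tilde K)-Q(K)$. The platform chooses from a *menu* $\mathcal M$, a compact convex set of technologies with $\max_{\mathcal M}Q>0$. An example is the set of all blends of finitely many ranking policies.

## 4 Experiments and Estimators

### 4.1 Cohort Designs

A *cohort design* splits customers into cohorts $d$ with shares $\alpha_d>0$ and listings into cohorts $z$ with shares $\beta_z>0$, independently of type. It also fixes exposures $E_{dz}\in[0,1]$. To test a step of size $t$ in the direction $H=\tilde K-K$, it gives cell $(d,z)$ the technology $K+tE_{dz}H$. Let $\bar Q_{dz}(t)$ be the steady-state booking rate of that cell divided by $\alpha_d\beta_z$.

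Two-sided randomization is the case $d,z\in\{0,1\}$ and $E_{dz}=dz$, with treated shares $\alpha_C,\alpha_L\in(0,1)$.

**Definition 1 (Reading).** The *reading* of $\tilde K$ at $K$ is the vector $(\Delta,U,V,G)$, evaluated at the steady state of $K$, where
$$\Delta=\sum_{ij}x_iH_{ij}y_j,\quad U=\sum_{ij}u_ix_iH_{ij}y_j,\quad V=\sum_{ij}v_jx_iH_{ij}y_j,\quad G=\frac{d}{dt}Q(K+tH)\Big|_{t=0}.$$

The reading is linear in $H$. It determines everything that any cohort design observes to first order.

**Lemma 1 (Cell Responses).** *Let $E_{d\cdot}=\sum_z\beta_zE_{dz}$, $E_{\cdot z}=\sum_d\alpha_dE_{dz}$ and $\bar E=\sum_d\alpha_dE_{d\cdot}$. Then $\bar Q_{dz}(0)=Q(K)$ and*
$$\bar Q_{dz}'(0)=E_{dz}\Delta-E_{d\cdot}U-E_{\cdot z}V+\bar E\,(G-\Delta+U+V).$$

### 4.2 Linear Estimators

Under two-sided randomization, a *linear estimator* is a combination $\sum\theta_{dz}\bar Q_{dz}$ with $\sum\theta_{dz}=0$, so that it vanishes in an A/A test. By Lemma 1, it equals $tR_w+O(t^2)$, where
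$$R_w(K,\tilde K)=\sum_{ij}w(u_i,v_j)\,x_iH_{ij}y_j$$
and its *weight* is
$$w(u,v)=\theta_{11}-\alpha_L(\theta_{11}+\theta_{10})\,u-\alpha_C(\theta_{11}+\theta_{01})\,v. \tag{2}$$
This is a bijection between linear estimators and affine weights.

The DD estimator is
$$\widehat{\mathrm{GTE}}_{\mathrm{DD}}=\alpha_C(\bar Q_{11}-\bar Q_{10})+(1-\alpha_C)(\bar Q_{01}-\bar Q_{00}).$$
Its weight is $\alpha_C(1-v)$. TSRN subtracts from $\bar Q_{11}$ the share-weighted mean of the other three cells. The CR and LR estimators are $\bar Q_{11}-\bar Q_{01}$ and $\bar Q_{11}-\bar Q_{10}$. At $\alpha_C=\alpha_L=\frac12$, their weights are
$$w_{\mathrm{TSRN}}=1-\tfrac u3-\tfrac v3,\qquad w_{\mathrm{CR}}=1-\tfrac u2,\qquad w_{\mathrm{LR}}=1-\tfrac v2.$$

**Remark 1 (One-sided experiments).** By Lemma 1, the difference in means has weight $1-u$ when only customers are randomized, and $1-v$ when only listings are. In every market, DD is therefore $\alpha_C$ times the listing-only estimator to first order. The factor affects the bias but not the sign, so our guarantee also covers listing-only experiments.

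## 5 Launch Rules

**Definition 2 (Stability).** A *launch rule* is a proper subset of $\mathbb R^4$ that is closed under positive scaling. Its elements are the approved readings. A technology $K\in\mathcal M$ is *stable* if no other $\tilde K\in\mathcal M$ has an approved reading at $K$.

A linear estimator approves when $R_w>0$. In particular, $K$ is stable if no small step within the menu produces a positive estimate. The *unbiased rule* approves when $G>0$. Definition 2 also allows nonlinear rules and rules that combine several designs.

Every linear estimator has a stable technology in every menu. To see this, add the matrix $\bigl(w(u_i,v_j)x_iy_j\bigr)_{ij}$ to $K$ and project onto $\mathcal M$. This map is continuous, so it has a fixed point by Brouwer's theorem. At a fixed point, $R_w(K,\tilde K)\le0$ for all $\tilde K\in\mathcal M$.

**Definition 3 (Efficiency).** For $\sigma\in[0,1)$, the *efficiency* of a rule is
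$$\mathrm{Eff}(\sigma)=\inf\frac{Q(K)}{\max_{\mathcal M}Q},$$
where the infimum is over all markets, all menus, and all stable $K$ with $\sigma(K)\ge\sigma$.

The condition on the outside share concerns only the technology in use. Occupancies are unrestricted, and $\sigma=0$ imposes no condition at all.

## 6 Theoretical Analysis

Throughout, let
$$\kappa(\sigma)=\frac{1+\sqrt\sigma}{2}.$$

**Theorem 1 (Main Result).** *Fix $\alpha_C,\alpha_L\in(0,1)$ and $\sigma\in[0,1)$.*

(i) **Guarantee:** *DD has efficiency $\kappa(\sigma)$.*

(ii) **Optimality:** *Every launch rule has efficiency at most $\kappa(\sigma)$.*

(iii) **Uniqueness:** *A linear estimator whose efficiency equals $\kappa$ at two distinct points of $(0,1)$ is a positive multiple of DD.*

(iv) **The Unbiased Rule:** *The unbiased rule has efficiency $0$.*

(v) **Hardness:** *Fix $\eta>0$. Unless P = NP, no polynomial-time algorithm, given the market and a polytope $\mathcal M$, always returns $K\in\mathcal M$ with $Q(K)\ge(\kappa(\sigma)+\eta)\max_{\mathcal M}Q$. This holds even when every technology in $\mathcal M$ has outside share at least $\sigma$.*

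### 6.1 The Guarantee for DD

Stability is a local condition, and $Q$ is neither concave nor monotone. To compare a stable technology with a distant optimum, we use a family of upper bounds on $Q$ that are affine in the technology (proof in Appendix A.2).

**Lemma 2 (Affine Upper Bounds).** *For every technology $\tilde K$ and all $p\in[0,1]^n$ and $h\in[0,1]^m$,*
$$Q(\tilde K)\le\sum_i\lambda_i(1-p_i)^2+\sum_jr_j(1-h_j)^2+\sum_{ij}\lambda_ip_i^2\,\tilde K_{ij}\,r_jh_j^2.$$

For $p_i=\sqrt{1-u_i}$ and $h_j=1-v_j$, the coefficient of $\tilde K_{ij}$ is $(1-v_j)x_iy_j$. Up to the factor $\alpha_C$, this is exactly the coefficient that DD measures. DD thus reports the slope of a plane that lies above the entire graph of $Q$. The true gradient need not have this property. The next theorem bounds the height of the plane, and treats other weights at the same time.

**Theorem 2 (Booking Inequality).** *Let $w=1-\gamma u-\delta v$ with $\gamma,\delta\ge0$ and $\gamma+\delta\le1$. Define*
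$$\Lambda_w(\sigma)=2-\delta+\frac{\bigl(\sqrt{1-\gamma(1-\sigma)}-\sqrt\sigma\bigr)^2}{1-\sigma}.$$
*If $\sigma(K)\ge\sigma$, then every $\tilde K$ satisfies*
$$Q(\tilde K)\le\Lambda_w(\sigma)\,Q(K)+R_w(K,\tilde K).$$
*In particular,*
$$Q(\tilde K)\le\frac{Q(K)}{\kappa(\sigma)}+R_{1-v}(K,\tilde K). \tag{3}$$

At a technology that is stable for DD, the last term of (3) is nonpositive throughout the menu. This proves the lower bound in Theorem 1(i).

The same constant applies to changes that cannot be made gradually, provided that they are tested on a small share of listings.

**Corollary 1 (Large Changes).** *Suppose $\sigma(K)\ge\sigma$ and $Q(K)<\kappa(\sigma)Q(\tilde K)$. For every $\alpha_C$, the exact DD estimate of the full change ($t=1$) is positive for all sufficiently small $\alpha_L$.*

The guarantee also holds on average for a platform that never stops, in a market that changes over time.

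**Corollary 2 (Changing Markets).** *Let $\mathcal M$ be the convex hull of $K^1,\dots,K^L$. In periods $t=1,\dots,T$, arrival rates and capacities are arbitrary, and the steady-state booking function is $Q_t$. The platform uses a blend $K_t$ and observes $g_t(l)=R_{1-v}(K_t,K^l)\in[-B,B]$ for each $l$. Suppose $K_t$ gives $K^l$ weight proportional to $\exp\bigl(\eta\sum_{t'<t}g_{t'}(l)\bigr)$, where $\eta=B^{-1}\sqrt{2\ln L/T}$. If the outside share is at least $\sigma$ in every period, then*
$$\frac1T\sum_tQ_t(K_t)\ge\kappa(\sigma)\left(\max_{K\in\mathcal M}\frac1T\sum_tQ_t(K)-B\sqrt{\frac{2\ln L}{T}}\right).$$

### 6.2 Why No Rule Does Better

The obstruction is a market with two types on each side. Flexible customers can book either an abundant listing type or a scarce one. The other customers want only the scarce type. Steering flexible customers toward the scarce type displaces the others and leaves abundant listings idle. With suitable parameters, this multiplies bookings by $\kappa(\sigma)$ in the limit. The scarce type is sold out either way, so DD registers almost nothing.

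Another rule might detect this loss. However, a large opposite change in a very small copy of the market cancels all four coordinates of the reading, while having almost no effect on bookings.

**Theorem 3 (Any Reading Can Hide the Gap).** *For every $\sigma\in[0,1)$, $\eta>0$ and $\zeta\in\mathbb R^4$, there is a market with technologies $K\ne\tilde K$ such that*
$$\sigma(K)\ge\sigma,\qquad 0<Q(K)\le(\kappa(\sigma)+\eta)\,Q(\tilde K),$$
*and the reading of $\tilde K$ at $K$ is a positive multiple of $\zeta$.*

Given a rule, choose a reading $\zeta$ that it rejects, and let the menu be the segment from $K$ to $\tilde K$. Then $K$ is stable. This proves Theorem 1(ii) and completes (i).

The same market underlies parts (iv) and (v), which are proved in Appendices A.9 and A.10. For (iv), a small but steep loss blocks the path to a large gain. DD moves past this loss, while the unbiased rule does not. For (v), choosing which copies of the market must bear the loss encodes a covering problem.

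### 6.3 Comparison with Other Linear Estimators

An optimal weight must ignore changes that send the most likely bookers to sold-out listings. The standard alternatives to DD fail this requirement, and their efficiencies can be computed exactly.

**Theorem 4 (Other Weights).**

(i) *If $\sigma\in(0,1)$ and an affine weight has $w(1-\sigma,1)\ne0$, then its efficiency at $\sigma$ is strictly less than $\kappa(\sigma)$.*

(ii) *The weights $w_{\mathrm{TSRN}}$, $w_{\mathrm{CR}}$, $w_{\mathrm{LR}}$ and $1-u$ have efficiency exactly $1/\Lambda_w(\sigma)$ for every $\sigma\in[0,1)$.*

## 7 Numerical Comparison

### 7.1 Results and Discussion

Table 1 evaluates the closed forms of Theorems 1 and 4. It involves no simulation.

**Table 1.** Efficiency. TSRN, LR and CR use $\alpha_C=\alpha_L=\frac12$. The other rows hold at any allocation.

| Rule | $\sigma=0$ | $\sigma=0.5$ | $\sigma=0.9$ | $\sigma\to1$ |
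|---|---|---|---|---|
| **DD, or listing-only experiment** | **0.500** | **0.854** | **0.974** | **1** |
| TSRN | 0.429 | 0.571 | 0.596 | 0.600 |
| LR | 0.400 | 0.598 | 0.655 | 0.667 |
| CR | 0.400 | 0.488 | 0.498 | 0.500 |
| Customer-only experiment | 0.500 | 0.500 | 0.500 | 0.500 |
| Unbiased rule | 0 | 0 | 0 | 0 |

DD's advantage over TSRN is largest when most customers take the outside option. In the single-type market of Chawla and Syrgkanis, that is where TSRN has the smaller bias. Bias in that benchmark and worst-case efficiency can therefore rank the two estimators in opposite orders.

### 7.2 Limitations

Efficiency is a worst-case measure, and the markets that approach our bounds have extreme parameters. DD need not be the best rule in a particular market. Its advantage comes from bounding booking probabilities while allowing listings to sell out. Since (1) is symmetric, a lower bound on listing availability would instead favor the weight $1-u$.

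We ignore sampling noise. We treat small steps at any allocation and large steps at small listing allocations, but not large steps at a fixed allocation. Parts (ii) and (iv) of Theorem 1 concern first-order information only. Finally, we do not claim that every sequence of approved launches converges. Corollary 2 gives a procedure whose guarantee does not require convergence.

## 8 Conclusion

A platform at which no small change passes the Double Diagonal test has at least a fraction $(1+\sqrt\sigma)/2$ of the bookings available from its menu. This holds for arbitrary heterogeneity and market balance, because DD measures the slope of a global upper bound on bookings. No first-order launch rule has a better guarantee, and neither does any efficient algorithm unless P = NP.

## A Proofs of Main Results

### A.1 Proof of Lemma 1

The experiment is itself a market, with types $(i,d)$ and $(j,z)$. Write its steady state as $(\alpha_dx^d,\beta_zy^z)$, and put $K^{dz}=K+tE_{dz}H$. Then $\bar Q_{dz}=(x^d)^\top K^{dz}y^z$ and
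$$x^d_i\Bigl(1+\sum_z\beta_z(K^{dz}y^z)_i\Bigr)=\lambda_i,\qquad y^z_j\Bigl(1+\sum_d\alpha_d\bigl((K^{dz})^\top x^d\bigr)_j\Bigr)=r_j. \tag{4}$$
At $t=0$, uniqueness gives $x^d=x$ and $y^z=y$. Let dots denote derivatives at $0$, and put $\dot x=\sum_d\alpha_d\dot x^d$ and $\dot y=\sum_z\beta_z\dot y^z$. Differentiating (4) gives
$$\dot x_i^d=-x_i(1-u_i)\bigl(E_{d\cdot}Hy+K\dot y\bigr)_i,\qquad \dot y_j^z=-y_j(1-v_j)\bigl(E_{\cdot z}H^\top x+K^\top\dot x\bigr)_j. \tag{5}$$
Since $(1-u_i)(Ky)_i=u_i$ and $(1-v_j)(K^\top x)_j=v_j$,
$$\bar Q'_{dz}(0)=E_{dz}\Delta+(\dot x^d)^\top Ky+x^\top K\dot y^z=E_{dz}\Delta-E_{d\cdot}U-E_{\cdot z}V+C,$$
where $C$ does not depend on the cell.

Averaging (5) over cohorts shows that $(\dot x,\dot y)$ solves the linearization of (1) in the direction $\bar EH$. That linear system is nonsingular, so $\sum_{d,z}\alpha_d\beta_z\bar Q'_{dz}(0)=\bar EG$. Hence $C=\bar E(G-\Delta+U+V)$. ∎

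### A.2 Proof of Lemma 2

Let tildes denote steady-state quantities under $\tilde K$. Fix a pair with $\tilde q_{ij}>0$, so that $\tilde u_i,\tilde v_j\in(0,1)$. Put
$$X=\frac{p_i^2}{1-\tilde u_i},\qquad Y=\frac{h_j^2}{1-\tilde v_j}.$$
By the Cauchy–Schwarz inequality,
$$\frac{(1-p_i)^2}{\tilde u_i}+X\ge1,\qquad\frac{(1-h_j)^2}{\tilde v_j}+Y\ge1.$$
With $X'=\min(X,1)$ and $Y'=\min(Y,1)$, it follows that
$$\frac{(1-p_i)^2}{\tilde u_i}+\frac{(1-h_j)^2}{\tilde v_j}+XY\ge(1-X')+(1-Y')+X'Y'=1+(1-X')(1-Y')\ge1.$$
Multiply by $\tilde q_{ij}$ and sum over these pairs, using
$$\sum_j\tilde q_{ij}=\lambda_i\tilde u_i,\qquad\sum_i\tilde q_{ij}=r_j\tilde v_j,\qquad\tilde q_{ij}XY=\lambda_ip_i^2\tilde K_{ij}r_jh_j^2.$$
This gives the lemma, since types with no bookings add only nonnegative terms to its right side. ∎

### A.3 Proof of Theorem 2

Apply Lemma 2 with $p_i=\sqrt{(1-\gamma u_i)(1-u_i)}$ and $h_j=1-v_j$. The coefficient of $\tilde K_{ij}$ is $(1-\gamma u_i)(1-v_j)x_iy_j$. It is at most $w(u_i,v_j)x_iy_j$, because
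$$w(u,v)-(1-\gamma u)(1-v)=v(1-\gamma u-\delta)\ge0.$$
By the definition of $R_w$,
$$\sum_{ij}w(u_i,v_j)x_i\tilde K_{ij}y_j=R_w+Q(K)-\gamma\sum_i\lambda_iu_i^2-\delta\sum_jr_jv_j^2.$$
Expanding the square also gives
$$(1-p_i)^2-\gamma u_i^2=\bigl(\sqrt{1-\gamma u_i}-\sqrt{1-u_i}\bigr)^2. \tag{6}$$
Therefore
$$Q(\tilde K)\le R_w+Q(K)+(1-\delta)\sum_jr_jv_j^2+\sum_i\lambda_i\bigl(\sqrt{1-\gamma u_i}-\sqrt{1-u_i}\bigr)^2.$$
The sum over $j$ is at most $Q(K)$. The sum over $i$ equals $\sum_i\lambda_iu_i\varphi(u_i)$, where
$$\varphi(u)=\frac{(1-\gamma)^2u}{\bigl(\sqrt{1-\gamma u}+\sqrt{1-u}\bigr)^2}$$
is nondecreasing on $[0,1)$. Since $u_i\le1-\sigma$, we have $\varphi(u_i)\le\Lambda_w(\sigma)-(2-\delta)$. This proves the inequality.

For $\gamma=0$ and $\delta=1$, we get $\Lambda_w=1+\frac{1-\sqrt\sigma}{1+\sqrt\sigma}=1/\kappa(\sigma)$, which gives (3). ∎

### A.4 Proofs of Corollaries 1 and 2

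*Corollary 1.* By (4), the DD estimate equals $\sum_j(y_j^0-y_j^1)$. This is the identity of Chawla and Syrgkanis. Put $k=K^\top x$, $\tilde k=\tilde K^\top x$ and $\psi(a)=a/(1+a)$, so that $Q(K)=\sum_jr_j\psi(k_j)$.

The solutions of (4) are bounded, and every limit point as $\alpha_L\to0$ solves (4) with $\alpha_L=0$. By uniqueness in (1),
$$x^0,x^1\to x,\qquad y^0\to y,\qquad y_j^1\to\frac{r_j}{1+(1-\alpha_C)k_j+\alpha_C\tilde k_j}.$$
Since $\psi$ is concave, the estimate converges to
$$\sum_jr_j\Bigl[\psi\bigl((1-\alpha_C)k_j+\alpha_C\tilde k_j\bigr)-\psi(k_j)\Bigr]\ge\alpha_C\Bigl(\sum_jr_j\psi(\tilde k_j)-Q(K)\Bigr).$$
Now apply Lemma 2 with $p_i=\sqrt{1-u_i}$ and $h_j=1/(1+\tilde k_j)$. We have $(1-h_j)^2+h_j^2\tilde k_j=\psi(\tilde k_j)$. Bounding the customer sum as in A.3 gives
$$Q(\tilde K)\le\Bigl(\frac1{\kappa(\sigma)}-1\Bigr)Q(K)+\sum_jr_j\psi(\tilde k_j).$$
The limit of the estimate is thus at least $\alpha_C\bigl(Q(\tilde K)-Q(K)/\kappa(\sigma)\bigr)>0$. ∎

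*Corollary 2.* We use the standard analysis of exponential weights [Cesa-Bianchi and Lugosi 2006]. Let $Z_t=\sum_l\exp\bigl(\eta\sum_{t'<t}g_{t'}(l)\bigr)$. Since $R_{1-v}(K_t,\cdot)$ is affine and vanishes at $K_t$, the values $g_t(l)$ have mean zero under the period $t$ weights. Hoeffding's lemma gives $Z_{t+1}\le Z_te^{\eta^2B^2/2}$, and $Z_1=L$. Hence, for every $l$,
$$\sum_tg_t(l)\le\frac{\ln L}{\eta}+\frac{T\eta B^2}{2}=B\sqrt{2T\ln L}.$$
By averaging, the same bound holds for $\sum_tR_{1-v}(K_t,K)$ for every $K\in\mathcal M$. Summing (3) over the periods finishes the proof. ∎

### A.5 Building Blocks

We use two operations on markets.

- *Joining* markets places them side by side, with zero propensities between them. Bookings and readings add, and the outside share is the minimum of the outside shares.
- *Scaling* by $\xi>0$ multiplies $\lambda$ and $r$ by $\xi$ and divides all technologies by $\xi$. By (1), it preserves $u$ and $v$, and it multiplies bookings and readings by $\xi$.

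An *idle market of size* $f\ge0$ has one type on each side, with $\lambda=r=N$, $K=0$ and $\tilde K=f/N^2$. Its reading is $(f,0,0,f)$, so $R_w=w(0,0)f$. It has $Q(K)=0$ and $\sigma(K)=1$. Moreover, $Q(\tilde K)=f(1-Q(\tilde K)/N)^2\to f$ as $N\to\infty$.

A *bottleneck market* has parameters $b\ge0$, $c\in(0,1)$ and $\omega\ge0$. Customer types $1$ and $2$ have rates $1$ and $N^2$. Listing types $A$ (abundant) and $S$ (scarce) have capacities $N^2$ and $c$. The technology is
$$K_{1A}=b/N^2,\qquad K_{1S}=\omega,\qquad K_{2A}=0,\qquad K_{2S}=1/N.$$

**Lemma 3 (Bottleneck Market).** *Let $\sigma=(1-c)/(1+b)$. For large $N$ and every $\omega$, we have $Q<2$ and $\sigma(K)\ge\sigma$. As $N\to\infty$, $v_A\to0$ and $v_S\to1$ uniformly in $\omega$. In addition:*

(i) *For $\omega=0$, $Q\to c+b/(1+b)$.*

(ii) *Uniformly over $\omega\ge N^2$, $q_{1S}\to c$, $x_1\to\sigma$ and $Q\to1-\sigma$.*

*Proof.* We have $q_{1A}<1$ and $q_{1S}+q_{2S}<c$. Thus $Q<2$ and $v_A,u_2<N^{-2}$. Since $q_{1A}=b(1-v_A)x_1$,
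$$x_1=\frac{1-q_{1S}}{1+b(1-v_A)}>\sigma. \tag{7}$$
This proves the claim about the outside share. Next, $y_S\le c/(1+x_2/N)\to0$, so $v_S\to1$ and $q_{1S}+q_{2S}\to c$.

If $\omega=0$, then $q_{1S}=0$. If $\omega\ge N^2$, then
$$q_{2S}=\frac{x_2}{N\omega x_1}\,q_{1S}\le\frac1{N\sigma}.$$
Both parts now follow from (7) and $Q=1-x_1+q_{2S}$. ∎

Consider changing $(b,\omega)$ from $(b,N^2)$ to $(\tilde b,0)$. By Lemma 3, every affine weight satisfies
$$R_w\to w(1-\sigma,0)\,\sigma\,(\tilde b-b)-w(1-\sigma,1)\,c. \tag{8}$$

For $\sigma\in(0,1)$, the *critical market* is the bottleneck market with $c=1-\sqrt\sigma$ and $b=1/\sqrt\sigma-1$. Its bookings tend to $1-\sigma$ when $\omega\ge N^2$, and to $2(1-\sqrt\sigma)$ when $\omega=0$. The ratio of these limits is $\kappa(\sigma)$.

In A.7–A.9, the menu is the segment from $K$ to $\tilde K$.

### A.6 Proof of Theorem 3

Since $\kappa$ is continuous, it suffices to treat $\sigma\in(0,1)$. We join three markets.

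The first is the critical market, in which $\tilde K$ changes $\omega$ from $N^2$ to $0$.

The second is a critical market in which $\tilde K$ changes $\omega$ from $N^2$ to $(1+1/\xi)N^2$, and which is then scaled by $\xi$. By linearity in $H$, its reading is exactly the negative of the first market's reading.

For the third, consider a market with one type on each side. Any $(u,v)\in(0,1-\sigma)\times(0,1)$ can be realized, by taking $\lambda=1/u$, $r=1/v$ and $K=1/\bigl((\lambda-1)(r-1)\bigr)$. Differentiating $Q=K(\lambda-Q)(r-Q)$ shows that the reading is
$$xHy\,\Bigl(1,\;u,\;v,\;\frac{(1-u)(1-v)}{1-uv}\Bigr).$$
The last coordinate in parentheses is not affine on any open set, so four of these vectors form a basis of $\mathbb R^4$. Join the four corresponding markets. Each has $K>0$, so small changes of either sign are feasible. Choose the changes so that the total reading is a positive multiple of $\zeta$, and scale the result by $\xi$.

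The joined market has the required reading and outside share. Its bookings under $K$ exceed those of the first market by $O(\xi)$. Its bookings under $\tilde K$ are at least those of the first market. Taking $N$ large and $\xi$ small completes the proof. ∎

### A.7 Proofs of Theorem 4(i) and Theorem 1(iii)

Suppose $w(1-\sigma,1)>0$. In the critical market, change $\omega$ from $N^2$ to $0$. By (8), $R_w$ has a negative limit. Join an idle market whose size $f>0$ is small enough to keep this limit negative. Then $K$ is stable for large $N$, so
$$\mathrm{Eff}(\sigma)\le\frac{1-\sigma}{2(1-\sqrt\sigma)+f}<\kappa(\sigma).$$

Suppose $w(1-\sigma,1)<0$. For large $N$, the critical market with $\omega=N^2$ has $w(u_1,v_S)<0$. Scale it by $\xi$ and join an idle market of size $1$. Let $\tilde K$ raise $\omega$ by enough to make the total $R_w$ negative. Then $K$ is stable, $Q(K)<2\xi$ and $Q(\tilde K)\ge\frac12$. Letting $\xi\to0$ shows that the efficiency is $0$. This proves Theorem 4(i).

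If a weight is optimal at two points of $(0,1)$, then the affine function $w(\cdot,1)$ has two zeros. Hence $w=a(1-v)$ for a constant $a$. If $a\le0$, then $K=0$ is stable in an idle market of size $1$, and the efficiency is $0$. So $a>0$, and by (2) the estimator is a positive multiple of DD. ∎

### A.8 Proof of Theorem 4(ii)

Theorem 2 gives $\mathrm{Eff}\ge1/\Lambda_w$. For the reverse inequality, let $\sigma\in(0,1)$ and put
$$\bar u=1-\sigma,\qquad p=\sqrt{(1-\gamma\bar u)\sigma},\qquad f=w(\bar u,1)\,\bar u-p(1-p).$$
Using $1-p^2=\bar u(1+\gamma-\gamma\bar u)$, we obtain
$$f=\frac{\bar u}{1+p}\bigl[w(\bar u,1)-(\gamma+\delta)p\bigr].$$
For TSRN, CR and LR, the bracket equals $(1+\sigma-2p)/3$, $(1+\sigma-p)/2$ and $(1-p)/2$, respectively. Each is nonnegative because $p\le\sqrt\sigma\le(1+\sigma)/2$. For $w=1-u$, the bracket is $0$. Thus $f\ge0$ in all four cases.

Take the bottleneck market with $b=0$, $c=\bar u$ and $\omega=N^2$. Let $\tilde K$ set $\omega=0$ and raise $b$ to some $\tilde b<(1-p)/p$. Join an idle market of size $f$. By (8),
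$$R_w\to p^2\tilde b-w(\bar u,1)\bar u+f=p^2\tilde b-p(1-p)<0.$$
Hence $K$ is stable for large $N$. Let $N\to\infty$ and then $\tilde b\uparrow(1-p)/p$. By Lemma 3 and (6), $Q(K)\to\bar u$ and
$$Q(\tilde K)\to\bar u+(1-p)+f=(2-\delta)\bar u+(1-p)^2-\gamma\bar u^2=\Lambda_w(\sigma)\,\bar u.$$
The case $\sigma=0$ follows from $\mathrm{Eff}(0)\le\mathrm{Eff}(\sigma)$ and the continuity of $\Lambda_w$. ∎

### A.9 Proof of Theorem 1(iv)

It suffices to treat $\sigma\in(0,1)$. For large $N$, the critical market has fewer bookings at $\omega=N^2$ than at $\omega=0$. By the mean value theorem, $\partial Q/\partial\omega<0$ at some $\omega_0$. By Lemma 3, the outside share there is at least $\sigma$.

Scale this market by $\xi$ and join an idle market of size $1$. Let $\tilde K$ raise $\omega$ from $\omega_0$ by enough to make the total $G$ negative. Then $K$ is stable for the unbiased rule, and is in fact a strict local maximum of $Q$ on the menu. However, $Q(K)<2\xi$ and $Q(\tilde K)\ge\frac12$. Let $\xi\to0$. ∎

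### A.10 Proof of Theorem 1(v)

We use the following result of Dinur et al. [2005, Section 4]. Fix $k\ge3$ and $\xi>0$. Given a $k$-uniform hypergraph with positive rational vertex weights summing to $1$, it is NP-hard to distinguish between two cases.

- **Yes:** some vertex cover has weight at most $\frac1{k-1}+\xi$.
- **No:** every vertex cover has weight at least $1-\xi$.

By increasing $\sigma$ slightly and halving $\eta$, we may assume that $\sqrt\sigma\in(0,1)$ is rational. Choose constants $k$ and $\xi$ such that
$$(\kappa(\sigma)+\eta)\Bigl(1-\frac1{k-1}-\xi\Bigr)\bigl(2(1-\sqrt\sigma)-\xi\bigr)>1-\sigma+3\xi, \tag{9}$$
with all factors positive. This is possible because $2(1-\sqrt\sigma)\kappa(\sigma)=1-\sigma$.

By Lemma 3, we can fix an integer $N$ for which the critical market has outside share at least $\sigma$ for every $\omega$, at least $2(1-\sqrt\sigma)-\xi$ bookings at $\omega=0$, and at most $1-\sigma+\xi$ bookings whenever $\omega\ge N^2$.

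Given a hypergraph, join one critical market for each vertex $l$, scaled by the weight of $l$. The menu sets $\omega_l=kN^2a_l$, where $a$ ranges over the polytope
$$0\le a_l\le1,\qquad\sum_{l\in e}a_l\ge1\quad\text{for every hyperedge }e.$$
The construction has polynomial size, and every technology in the menu has outside share at least $\sigma$.

For every feasible $a$, the set $C(a)=\{l:a_l\ge1/k\}$ is a vertex cover, and its markets have $\omega_l\ge N^2$. Each remaining market has fewer than $2$ bookings before scaling. So if $C(a)$ has weight at least $1-\xi$, total bookings are at most $1-\sigma+3\xi$.

In the Yes case, the indicator vector of the small cover is feasible, and it yields at least
$$\Bigl(1-\frac1{k-1}-\xi\Bigr)\bigl(2(1-\sqrt\sigma)-\xi\bigr)$$
bookings. By (9), an algorithm with ratio $\kappa(\sigma)+\eta$ must return a point $a$ for which $C(a)$ has weight less than $1-\xi$. In the No case, no such point exists. Computing the weight of $C(a)$ would therefore distinguish the two cases in polynomial time. ∎
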